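\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}

\title{Minimax estimation of impulse responses in Type II time series\\ without stationarity, invertibility or a parametric model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar series obtained by filtering noise from the first observation onwards, as in the Type II definition of a fractional process. The transfer function is analytic and free of zeros in the open unit disc. It need not be parametric and nothing is assumed on the unit circle, so the series may be nonstationary or noninvertible at any set of frequencies. For i.i.d.\ innovations with a bounded density and six moments, we give closed-form estimates of the impulse responses at fixed lags that are asymptotically normal, uniformly over any given compact set of transfer functions. Suppose that the coefficients of the log transfer function are bounded by $Cj^{-1/2}e^{\ell(j)}$, where $\ell$ is concave, sublinear and of at least logarithmic order. Then the rate is $\{\ell(n)/n\}^{1/2}$, and we prove that it is minimax under Gaussianity. For transfer functions of polynomial growth, which include all fractional ARIMA and cyclical models, the Gaussian minimax rate is shown to lie between $(\log\log n/n)^{1/2}$ and $(\log n/n)^{1/2}$. Under Gaussianity, consistent estimation over some compact sets becomes impossible if the unit disc is replaced by a smaller one, or if the series is bivariate.
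\end{abstract}

\section{Introduction}

Fractional models place stationary, nonstationary and noninvertible behaviour on a single scale. So that every point of this scale defines a process, the series is usually started at a finite date. With observations numbered from zero, the resulting ``Type II'' process is
\begin{equation}\label{frac}
x_t=(1-L)^{-\delta_0}\{u_t\mathbf 1(t\ge0)\},\qquad u_t=\theta(L)\eps_t,
\end{equation}
where $L$ is the lag operator, $\eps_t$ is white noise and $\theta$ is an invertible short memory filter.

The classical theory of parametric estimation \cite{hannan,fox,dahlhaus} assumed stationarity. Hualde and Robinson \cite{HR} showed that, for parametric $\theta$, the conditional sum of squares estimate is consistent and asymptotically normal however long the compact interval in which $\delta_0$ is sought. Their result has been carried over to vector series \cite{nielsen}, heteroskedastic innovations \cite{CNT} and deterministic trends \cite{HN}; see \cite{survey} for a review. In these works the filter has finitely many parameters, and its only singularity is a power law at frequency zero. Semiparametric methods \cite{velasco,shimotsu} leave $\theta$ unspecified, but keep the power law and aim at $\delta_0$. The results on long autoregressions in \cite{berk,poskitt} concern stationary series, and the uniform inference on impulse responses in \cite{MOPM} concerns autoregressions of finite order.

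The message of \cite{HR} is that one need not know beforehand whether the process is stationary or invertible. It is natural to ask how much of the remaining prior knowledge is needed, that is, how large the admissible set of filters can be. We answer this question for the estimation of impulse responses, in the model
\begin{equation}\label{model}
x_t=\psi(L)\{e_t\mathbf 1(t\ge0)\}=\sum_{j=0}^t\psi_je_{t-j},\qquad e_t=\eps_t+\eta_t,
\end{equation}
where $\eta_t$ is a fading effect of initial conditions. The filter ranges over the set $\cS$ of all power series
\begin{equation}\label{cep}
\psi(z)=\sum_{j=0}^\infty\psi_jz^j=\exp\{g(z)\},\qquad g(z)=\sum_{j=1}^\infty g_jz^j,
\end{equation}
with real coefficients that are analytic and free of zeros in $|z|<1$. The $g_j$ are the cepstral coefficients. We give $\cS$ the topology of locally uniform convergence in the open disc. It contains the filters of (\ref{frac}) for all $\delta_0$, and products of any number of seasonal or cyclical factors with arbitrary frequencies and exponents. It also contains filters whose impulse responses grow faster than any power, and filters with no boundary values, for which not even a generalized spectral density exists.

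Compact subsets of $\cS$ can be graded by size. Let $\ell$ be a nonnegative concave function on $[0,\infty)$ with $\ell(n)=o(n)$, let $C>0$, and put
\begin{equation}\label{class}
\cG(\ell,C)=\{\psi:\ |g_j|\le Cj^{-1/2}e^{\ell(j)}\text{ for all }j\ge1\}.
\end{equation}
Each of these sets is compact, and every compact subset of $\cS$ lies in one of them. For i.i.d.\ innovations with a bounded density and six moments, we show that $g_k$ and $\psi_k$, for fixed $k$, can be estimated with a normal limit uniformly over $\cG(\ell,C)$. The effective sample size is
\begin{equation}\label{m}
m=\frac{n}{\ell(n)+12\log n}.
\end{equation}
Under Gaussianity the order of $m$ cannot be improved when $\ell(n)$ is at least of order $\log n$. Thus giving up the parametric model, together with all conditions on the unit circle, costs exactly a factor $\log n$ in variance when the cepstrum is merely bounded. We also show that, under Gaussianity, the result extends neither to explosive filters nor to vector series.

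The idea is that in (\ref{model}) generating functions multiply: $x(z)=\psi(z)e(z)$. Since $\psi$ has no zeros, the zeros of $x(z)$ are those of the noise. Peres and Vir\'ag \cite[Theorem 6]{PV} proved that a power series with i.i.d.\ complex Gaussian coefficients is determined by its zeros, up to a unimodular constant. In that setting an infinite record would therefore identify $\psi$. We have only $x_0,\dots,x_{n-1}$, however. The partial sums of $x(z)$ can be useless near the circle when $\psi$ grows quickly, and the Taylor series of $\log x(z)$ diverges beyond the first zero. We continue the logarithmic derivative past the zeros by a regularized rational approximation.

Identify polynomials with their coefficient vectors, and let $\|\cdot\|$ be the Euclidean norm. The coefficients $y_j$ of $zx'(z)/x(z)$ are given by $y_0=0$ and $tx_t=\sum_{j=1}^ty_jx_{t-j}$. Let $\mathbf Y$ be the lower triangular Toeplitz matrix with first column $(y_0,\dots,y_{n-1})'$, and put $\Lambda=n^2e^{\ell(n)}$. Let $q_z$ minimize
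\[
Q(q)=\|q\|^2+\Lambda^{-2}\|\mathbf Yq\|^2
\]
among complex polynomials $q$ of degree less than $n$ with $q(z)=1$. The polynomial $\mathbf Yq_z$ takes at $z$ the value
\begin{equation}\label{yhat}
\widehat y(z)=\frac{\mathbf k_z'\mathbf Y\mathbf A^{-1}\overline{\mathbf k}_z}{\mathbf k_z'\mathbf A^{-1}\overline{\mathbf k}_z},\qquad
\mathbf A=\mathbf I+\Lambda^{-2}\mathbf Y'\mathbf Y,\quad \mathbf k_z=(1,z,\dots,z^{n-1})'.
\end{equation}
With $r=e^{-1/m}$, our estimates are
\begin{equation}\label{ghat}
\widehat g_k=\frac1{\pi kr^k}\int_{-\pi}^{\pi}\Im\widehat y(re^{i\lambda})\sin k\lambda\,d\lambda
\end{equation}
and $\widehat\psi_k$, the coefficient of $z^k$ in $\exp(\sum_{j\le k}\widehat g_jz^j)$.

Several ingredients have precedents. Fourier coefficients of log-periodograms and of log spectral estimates have long been used for stationary series \cite{davis,bloomfield,bhansali}. The recursion for $y_j$ and the use of a circle of radius less than one come from cepstral signal processing \cite{OS}. The minimization defining $q_z$ has the form of Capon's filter \cite{capon}.

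Section~\ref{s2} establishes the limit distribution, and Section~\ref{s3} the lower bounds. Section~\ref{s4} deals with vector series. Section~\ref{s5} discusses consequences and open points, and Section~\ref{s6} states and proves four lemmas. Throughout, $K$ and $c$ are generic large and small positive constants.

\section{Consistency and asymptotic normality}\label{s2}

We use two assumptions.

\begin{enumerate}
\item[A1.] $\psi\in\cG(\ell,C)$, where $\ell$ is nonnegative and concave on $[0,\infty)$ and $\ell(n)=o(n)$.
\end{enumerate}

The estimate depends on $\ell$ but not on $C$. On a compact subset of $\cS$, Cauchy's inequality gives $\log(j^{1/2}|g_j|)\le K_a+aj$ for every $a>0$ and some $K_a\ge0$. The subset thus lies in $\cG(\ell,1)$ with $\ell(x)=\inf_a(K_a+ax)$.

For the filters in common use, the single choice $\ell(x)=\log(1+x)$ suffices. To see this, define for $D>0$ and $C>1$ the class of polynomial growth
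\begin{equation}\label{poly}
\cP(D,C)=\{\psi\in\cS:\ C^{-1}(1-|z|)^{D}\le|\psi(z)|\le C(1-|z|)^{-D}\text{ for }|z|<1\}.
\end{equation}
These classes contain all products $\prod_i(1-a_iz)^{-d_i}$ with real coefficients, real $d_i$, $|a_i|\le1$ and $\sum|d_i|<\infty$. Taking Fourier coefficients of $\log|\psi|$ on $|z|=j/(j+1)$ gives $|g_j|\le K\log(1+j)$ on $\cP(D,C)$. Hence no bound on the memory parameters has to be specified.

\begin{enumerate}
\item[A2.] (i) The $\eps_t$, $t\ge0$, are i.i.d.\ with mean zero, a finite sixth moment and a bounded density.

(ii) The sequence $\{\eta_t\}$ is independent of $\{\eps_t,\,t\ge0\}$, and $\sum_{t<N}E\eta_t^2=o(N^{1/2})$ as $N\to\infty$.
\end{enumerate}

Part (ii) allows some dependence on the presample. Model (\ref{frac}) has the form (\ref{model}) with $\eta_t=-\sum_{j>t}\phi_ju_{t-j}$, where the $\phi_j$ are the coefficients of $1/\theta$. Under the conditions on $\theta$ in \cite{HR}, $\sum_tE\eta_t^2<\infty$. For untruncated fractional noise with $|\delta_0|<1/2$, $E\eta_t^2=O(1/t)$.

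Write
\begin{equation}\label{zeta}
P(z)=\sum_{t=0}^{n-1}e_tz^t,\qquad \zeta_k=\frac1\pi\int_{-\pi}^\pi\log|P(re^{i\lambda})|\cos k\lambda\,d\lambda .
\end{equation}
These quantities do not involve $\psi$.

\begin{theorem}\label{t1}
Let (\ref{model}), \textup{A1} and \textup{A2} hold, and fix $p\ge1$. Then, as $n\to\infty$,
\begin{equation}\label{pivot}
\sup_{\psi\in\cG(\ell,C)}\ \max_{k\le p}|\widehat g_k-g_k-r^{-k}\zeta_k|=O_p(n^{-1}).
\end{equation}
Uniformly in $\psi\in\cG(\ell,C)$,
\begin{equation}\label{clt}
m^{1/2}(\widehat g_1-g_1,\dots,\widehat g_p-g_p)'\to_dN\bigl(0,\,4(1-\log2)\mathbf I_p\bigr)
\end{equation}
and, for $1\le k\le p$,
\begin{equation}\label{clt2}
m^{1/2}(\widehat\psi_k-\psi_k)\Big/\Bigl\{4(1-\log2)\sum_{j=0}^{k-1}\widehat\psi_j^{\,2}\Bigr\}^{1/2}\to_dN(0,1).
\end{equation}
\end{theorem}

\begin{proof}
The filter is eliminated by a deterministic inequality. Note that $x_0=e_0\ne0$ almost surely. Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients, and put
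\[
\gamma(z)=\sum_{j<n}jg_jz^j,\qquad W(z)=\gamma(z)P(z)+zP'(z).
\]
The function $\ell$ is nondecreasing, so $\|\gamma\|_1+n\le Cn^{3/2}e^{\ell(n)}+n\le\Lambda$ once $n$ exceeds a bound depending only on $C$. Hence $\|W\|\le\Lambda\|P\|$ and $\|W\|_1\le\Lambda\|P\|_1$.

Since $x\equiv\psi P\pmod{z^n}$, logarithmic differentiation gives $yP\equiv W\pmod{z^n}$, where $y(z)=\sum y_jz^j$. Thus $\mathbf YP$ is a truncation of $W$, and $Q(P)\le2\|P\|^2$. Fix $z$ with $|z|\le 1$ and $P(z)\ne0$. As $P/P(z)$ is admissible in the definition of $q=q_z$,
\[
Q(q)\le2\|P\|^2/|P(z)|^2 .
\]
Let $w=\mathbf Yq$. The first $n$ coefficients of the polynomial $wP-qW$ vanish, because those of both terms agree with those of $yqP$. Moreover,
\[
\|wP-qW\|_1\le(\|w\|_1+\Lambda\|q\|_1)\|P\|_1\le n\Lambda\{2Q(q)\}^{1/2}\|P\|\le\frac{2n\Lambda\|P\|^2}{|P(z)|}.
\]
Evaluate this polynomial at $z$, where $q(z)=1$ and $w(z)=\widehat y(z)$, and divide by $P(z)$. This yields
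\begin{equation}\label{key}
\Bigl|\widehat y(z)-\gamma(z)-\frac{zP'(z)}{P(z)}\Bigr|\le2n\Lambda|z|^n\frac{\|P\|^2}{|P(z)|^2}.
\end{equation}

By (\ref{m}), $r^n=n^{-12}e^{-\ell(n)}$. On the event in Lemma~\ref{l1}, which does not depend on $\psi$, the right-hand side of (\ref{key}) is therefore at most $2/n$ on all of $|z|=r$. For $z=re^{i\lambda}$,
\[
\Im\gamma(z)=\sum_{j<n}jg_jr^j\sin j\lambda,\qquad \Im\frac{zP'(z)}{P(z)}=-\frac{\partial}{\partial\lambda}\log|P(z)|.
\]
Substituting in (\ref{ghat}) and integrating by parts proves (\ref{pivot}). Lemma~\ref{l2} then gives (\ref{clt}).

Finally, $\psi_1,\dots,\psi_p$ are bounded on $\cG(\ell,C)$, so, uniformly,
\[
\widehat\psi_k-\psi_k=\sum_{j=1}^k\psi_{k-j}(\widehat g_j-g_j)+O_p(m^{-1}).
\]
Since $\psi_0=1$, (\ref{clt2}) follows.
\end{proof}

\section{Optimality of the rate}\label{s3}

The estimate behaves as if only about $m$ of the $n$ observations were available. We now show that the others cannot be recovered.

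\begin{theorem}\label{t2}
In (\ref{model}) let $\eta_t=0$, and let the $\eps_t$ be i.i.d.\ $N(0,1)$. Fix $k\ge1$, and let $T_n$ range over all measurable functions of $x_0,\dots,x_{n-1}$. The following statements hold for $g_k$, and also with $\psi_k$ in place of $g_k$.
\begin{enumerate}
\item[(i)] Let $\ell$ be as in \textup{A1}, with $\ell(n)\to\infty$. For some $c>0$ and all large $n$,
\[
\inf_{T_n}\sup_{\psi\in\cG(\ell,C)}\Pr\bigl(|T_n-g_k|>c\{\ell(n)/n\}^{1/2}\bigr)\ge\tfrac12 .
\]
\item[(ii)] Let $D>0$ and $C>1$. For some $c>0$ and all large $n$,
\[
\inf_{T_n}\sup_{\psi\in\cP(D,C)}\Pr\bigl(|T_n-g_k|>c(\log\log n/n)^{1/2}\bigr)\ge\tfrac12 .
\]
\item[(iii)] Let $R>1$. No sequence $T_n$ is consistent for $g_k$ at every filter (\ref{cep}) with $|g_j|\le R^j$ for all $j$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{t1} and part (i), the minimax rate over $\cG(\ell,C)$ is $\{\ell(n)/n\}^{1/2}$ whenever $\liminf\ell(n)/\log n>0$. It is thus $(\log n/n)^{1/2}$ over $\{|g_j|\le Cj^{a}\}$ for every $a>-1/2$, and $n^{-(1-\beta)/2}$ over $\{|g_j|\le C\exp(j^\beta)\}$ for $0<\beta<1$. Part (ii) shows that polynomial growth, of however small a degree, already rules out uniform $\sqrt n$-consistency. The filters in (iii) are analytic and free of zeros in $|z|<1/R$, so the unit disc cannot be replaced by any smaller disc.

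\begin{proof}
We move the filter and the noise together, in a way that leaves the data unchanged and barely alters the law of the noise. We then integrate by parts, as in the proof of the van Trees inequality \cite{GL}.

Given $A_j>0$, let the $g_j$ be independent of each other and of the noise, with densities $\pi_j(u)=A_j^{-1}\cos^2\{\pi u/(2A_j)\}$ on $[-A_j,A_j]$. The Fisher information of $\pi_j$ is $\pi^2/A_j^2$. In this proof $m$ is a free parameter. We claim that, for absolute constants $K$ and $m_0$, all $n>k$, all $m_0\le m\le n$ and all $\Delta>0$, the joint law satisfies
\begin{equation}\label{bayes}
\Pr(|T_n-g_k|\le\Delta)\le\frac14+K\Delta\Bigl(m^{1/2}+\max_{j<n}\frac{e^{2j/m}}{A_j}\Bigr),
\end{equation}
and likewise for $\psi_k$.

\textit{Proof of} (\ref{bayes}). Take $\vartheta$, $H$ and $V=PH$ from Lemma~\ref{l4}. They are functions of $\mathbf e=(e_0,\dots,e_{n-1})'$ alone. Let $h$ and $v$ consist of the first $n$ coefficients of $z^k\vartheta H$ and $z^k\vartheta V$, and put
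\[
\mathcal D=\sum_{j=1}^{n-1}h_j\frac{\partial}{\partial g_j}-\sum_{t=0}^{n-1}v_t\frac{\partial}{\partial e_t}.
\]
Modulo $z^n$ we have $\mathcal D(e^gP)\equiv e^g(hP-v)\equiv0$, so $\mathcal Dx_t=0$ for $t<n$. Since $H(0)=1$, we also have $\mathcal Dg_k=\mathcal D\psi_k=\vartheta$.

Let $F$ be smooth and nondecreasing, with $|F|\le2\Delta$, $F'\le1$, and $F'=1$ on $[-\Delta,\Delta]$. Suppose first that $T_n$ is smooth with compact support. Integration by parts gives
\[
E\{\vartheta F'(g_k-T_n)\}=E\{\mathcal DF(g_k-T_n)\}=-E\{F(g_k-T_n)(S_1+S_2)\},
\]
where
\[
S_1=\sum_jh_j\frac{\pi_j'(g_j)}{\pi_j(g_j)},\qquad S_2=\sum_t\Bigl(v_te_t-\frac{\partial v_t}{\partial e_t}\Bigr).
\]
By independence and Lemma~\ref{l4}(c),
\[
ES_1^2=\pi^2\sum_jA_j^{-2}Eh_j^2\le K\max_{j<n}A_j^{-2}e^{4j/m}.
\]
The Gaussian divergence inequality \cite[Proposition 1.3.1]{nualart} states that $ES_2^2\le E\|v\|^2+\sum_tE\|\partial v/\partial e_t\|^2$ for $v$ in the Gaussian Sobolev space. By Lemma~\ref{l4}(b), this is at most $Km$.

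Hence $E\{\vartheta F'(g_k-T_n)\}$ is bounded by the last term of (\ref{bayes}). The bound extends to measurable $T_n$ by almost sure approximation and bounded convergence. As $\Pr(\vartheta<1)\le1/4$, (\ref{bayes}) follows. The argument for $\psi_k$ is the same.

\textit{Proof of} (i). Take $A_j=Cj^{-1/2}e^{\ell(j)}$ and $m=3n/\ell(n)$. By concavity, $\ell(j)\ge j\ell(n)/n=3j/m$ for $j\le n$. Therefore
\[
e^{2j/m}/A_j\le C^{-1}j^{1/2}e^{-j/m}\le C^{-1}m^{1/2}.
\]
Now let $\Delta$ be a small multiple of $m^{-1/2}$.

\textit{Proof of} (ii). Take $A_j=a(\log n/n)^{1/2}$ for $j<n$, $g_j=0$ for $j\ge n$, and $m=5n/\log\log n$. The maximum in (\ref{bayes}) is at most $a^{-1}n^{1/2}(\log n)^{-1/10}=o(m^{1/2})$. It thus suffices to show that, for small $a>0$, the prior probability of $\cP(D,C)$ tends to one.

Let $N_z=\min\{n,(1-|z|)^{-1}\}$, so that $\sum_{j<n}|z|^{2j}\le N_z$. Apply Hoeffding's inequality on an $n^{-3}$-net of the disc, and use $|g'|\le n^2$. With probability tending to one, for all $|z|<1$,
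\[
|\Re g(z)|\le Ka(N_z/n)^{1/2}\log n+K/n\le Ka(2+\log N_z)+K/n.
\]
The last step holds because $N^{-1/2}(2+\log N)$ decreases on $N\ge1$. For small $a$ and large $n$, the right-hand side is at most $\log C-D\log(1-|z|)$.

\textit{Proof of} (iii). Take $A_j=R^j$ and a fixed $m\ge\max(m_0,2/\log R)$. Then (\ref{bayes}) is at most $1/2$ for some fixed $\Delta>0$ and all large $n$. The prior does not depend on $n$, so consistency at every filter would make the left-hand side tend to one.
\end{proof}

\section{Multivariate series}\label{s4}

The parametric theory of \cite{HR} extends to vector series \cite{nielsen}, but Theorem~\ref{t1} does not. Consider
\begin{equation}\label{vec}
\mathbf x_t=\boldsymbol\Psi(L)\{\boldsymbol\eps_t\mathbf 1(t\ge0)\},
\end{equation}
where the $\boldsymbol\eps_t$ are i.i.d.\ $N(0,\mathbf I_N)$. The matrix $\boldsymbol\Psi(z)=\sum_j\boldsymbol\Psi_jz^j$ has real coefficients, is analytic and nonsingular in $|z|<1$, and satisfies $\boldsymbol\Psi_0=\mathbf I_N$.

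\begin{theorem}\label{t3}
For $N\ge2$ there is a compact set $\cK$ of such filters for which no sequence of estimates of $\boldsymbol\Psi_1$ is consistent at every point of $\cK$. For $N\ge3$ one can arrange that, on $\cK$, $\det\boldsymbol\Psi\equiv1$ and the coefficients of $\boldsymbol\Psi$ and $\boldsymbol\Psi^{-1}$ are uniformly $O(j^2)$.
\end{theorem}

\begin{proof}
Let $\eps_i(z)$ be the generating function of the $i$th noise component. Let $b(z)$ and $f(z)$ be power series without constant term, whose coefficients are centred normal and independent of each other and of the noise. In each of two cases we define a map $\tau$ on $(b,f,\boldsymbol\eps)$ with three properties: it leaves the whole series $\{\mathbf x_t\}$ unchanged; it almost surely changes $b_1$, which is an element of $\boldsymbol\Psi_1$; and it sends the joint law to an equivalent one.

For $N=3$ take $\Var b_j=\Var f_j=j^2$ and
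\[
\boldsymbol\Psi=\begin{pmatrix}1&0&0\\0&1&0\\b&f&1\end{pmatrix},\qquad \tau(b,f,\boldsymbol\eps)=(b+z\eps_2,\ f-z\eps_1,\ \boldsymbol\eps).
\]
The first two properties are clear. The third follows, given $\boldsymbol\eps$, from the Cameron--Martin theorem, since $\sum_jj^{-2}\|\boldsymbol\eps_{j-1}\|^2<\infty$ almost surely. For $N>3$, append an identity block.

For $N=2$ take $\Var b_j=j^2$, $\Var f_j=\exp(2j^{4/5})$ and
\[
\boldsymbol\Psi=\begin{pmatrix}1&0\\f&e^b\end{pmatrix},\qquad \tau(b,f,\boldsymbol\eps)=(b+z\eps_1,\ f+s,\ \boldsymbol\eps),\qquad s=e^b\eps_2\frac{1-e^{z\eps_1}}{\eps_1}.
\]
Then $f\eps_1+e^b\eps_2$ is unchanged. The function $s$ is analytic and vanishes at zero. It is bounded by $\exp\{K(1-|z|)^{-3}\}$ for a finite random $K$, so Cauchy's inequality gives $|s_j|\le\exp(Kj^{3/4})$. The Cameron--Martin theorem applies first to the shift of $f$ given $(b,\boldsymbol\eps)$, and then to that of $b$ given $\boldsymbol\eps$.

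In either case, let $\cK$ be the set on which $|b_j|$ and $|f_j|$ are at most $K_1j$ standard deviations, for every $j$. It is compact. For large $K_1$, there is positive probability that the original and the transformed filters both lie in $\cK$.

Suppose a consistent sequence of estimates existed. Along a subsequence it would converge almost surely on $\{\boldsymbol\Psi\in\cK\}$, so on this event $b_1$ would almost surely equal a measurable function of $\{\mathbf x_t\}$. By equivalence, the same would hold after applying $\tau$. This contradicts the first two properties.
\end{proof}

\section{Further comments}\label{s5}

(1) Consider any parametrization $\tau\mapsto\psi(\cdot\,;\tau)\in\cS$ that is continuous and one-to-one on a compact metric space. Its image lies in some $\cG(\ell,C)$ and its inverse is continuous. Under A2, a minimizer of $\sum_k2^{-k}\min\{1,|\widehat g_k-g_k(\tau)|\}$ is therefore consistent. This covers infinite-dimensional parameters and models with unknown cyclical frequencies, and it requires no analysis of the boundary of the stationary region. When the parametric model of \cite{HR} is known to be correct, their estimate remains preferable: it is $\sqrt n$-consistent and needs weaker conditions on $\eps_t$.

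(2) If $D$ in (\ref{poly}) is known, a simpler estimate is available. Take $m=n/\{(2D+7)\log n\}$. On the event in Lemma~\ref{l1}, the coefficients of $\psi P$ are $O(n^{3/2}t^D)$, and $|\psi P|\ge cn^{-D-3}$ on $|z|=r$. On that circle, therefore, $\sum_{t<n}x_tz^t=\psi(z)P(z)\{1+O(1/n)\}$. It follows that (\ref{pivot}) and (\ref{clt}) hold over $\cP(D,C)$ for
\[
\frac1{\pi r^k}\int_{-\pi}^\pi\log\Bigl|\sum_{t<n}x_tr^te^{it\lambda}\Bigr|\cos k\lambda\,d\lambda,
\]
a Fourier coefficient of the exponentially tapered log-periodogram.

(3) Some restriction on the presample, such as A2(ii), is indispensable. Take a stationary Gaussian series with spectral density $\{1+a(\lambda)\cos N\lambda\}/(2\pi)$, where $a(\lambda)=(1+\cos\lambda)/4$. Its first $N-1$ observations are white noise. Yet, as $N\to\infty$, its first cepstral coefficient tends to
\[
\frac1{2\pi}\int_{-\pi}^\pi\log\frac{1+\{1-a^2(\lambda)\}^{1/2}}2\cos\lambda\,d\lambda\ne0 .
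\]
In a nonparametric setting, then, the Type II definition carries real information.

(4) We have not determined the exact minimax rate over $\cP(D,C)$, where our bounds are $(\log\log n/n)^{1/2}$ and $(\log n/n)^{1/2}$. Our lower bounds concern Gaussian noise only. The constant in (\ref{m}) is not optimized, and we make no claim about finite samples. The entries of $\mathbf Y$ typically grow exponentially, so (\ref{yhat}) should be computed in extended precision.

\section{Technical lemmas}\label{s6}

In this section $r=e^{-1/m}$ with $1\le m\le n$, and $P$ and $\zeta_k$ are as in (\ref{zeta}).

\begin{lemma}\label{l1}
Under \textup{A2}, with probability tending to one, $\|P\|\le n$ and $\min_{|z|=r}|P(z)|\ge n^{-3}$.
\end{lemma}

\begin{proof}
The first claim follows from $E\|P\|^2=O(n)$. When it holds, $P(re^{i\lambda})$ is Lipschitz in $\lambda$ with constant $n^{5/2}$. Conditioning on everything but $\eps_0$ and $\eps_1$ shows that $P(\pm r)$ has a bounded density, and that $P(re^{i\lambda})$ has a planar density bounded by $K/|\sin\lambda|$.

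Thus $|P(\pm r)|\ge1/n$ with probability tending to one, which deals with $|\sin\lambda|\le n^{-4}$. Cover the other frequencies by a grid of spacing $n^{-11/2}$. The probability that $|P|\le2n^{-3}$ at some grid point is $O(n^{-6}n^{11/2}\log n)=o(1)$.
\end{proof}

For the ordinary periodogram at Fourier frequencies, results of the following kind are given in \cite{FS}. They do not cover our weights, so we give a direct proof.

\begin{lemma}\label{l2}
Under \textup{A2}, if $m\to\infty$ and $n/m\to\infty$, then $m^{1/2}(\zeta_1,\dots,\zeta_p)'\to_dN(0,4(1-\log2)\mathbf I_p)$.
\end{lemma}

\begin{proof}
The $\zeta_k$ are scale invariant, so take $E\eps_t^2=1$. Sums over $t$ run from $0$ to $n-1$, and integrals in $\lambda$ and $\mu$ are over $[0,\pi]$. Put
\[
w_t=r^t\Big/\Bigl(\sum_sr^{2s}\Bigr)^{1/2},\qquad Z(\lambda)=\sum_tw_t\eps_te^{it\lambda},\qquad d(\lambda)=\sum_tw_t\eta_te^{it\lambda}.
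\]
By A2(ii) and summation by parts, $E\int|d|^2=o(m^{-1/2})$. Conditioning on $\{\eta_t\}$ and passing to subsequences, we may treat $d$ as nonrandom, with $\int|d|^2=o(m^{-1/2})$.

Let $\varphi(\lambda)=\sum_{k=1}^pc_k\cos k\lambda\not\equiv0$, and note that $\int\varphi=0$. It suffices to show that
\[
G=m^{1/2}\int\log|Z+d|\,\varphi\,d\lambda\to_dN(0,v),\qquad v=\pi^2(1-\log2)\sum c_k^2 .
\]
With $b(\lambda)=\{1+m\dist(\lambda,2\pi\mathbb Z)\}^{-1}$, we have $w_t\le Km^{-1/2}r^t$ and
\begin{equation}\label{b}
\Bigl|\sum_tw_t^le^{it\lambda}\Bigr|\le Km^{1-l/2}b(\lambda)\quad(l=2,3),\qquad \int b\le\frac{K\log m}m,\qquad\int b^2\le\frac Km .
\end{equation}

\textit{Step 1: removing the singularity of the logarithm.} The Bessel function $J_0(s|z|)$ is the average of $\exp\{is\Re(e^{-i\alpha}z)\}$ over $\alpha\in[0,2\pi]$. By Frullani's integral, for $T\ge1$ and a constant $c_T$,
\[
\log|z|=c_T+f(z)-\int_T^\infty J_0(s|z|)\frac{ds}s,\qquad f(z)=\int_0^T\{1-J_0(s|z|)\}\frac{ds}s .
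\]
The function $f$ is radial, and its derivatives of every positive order are bounded. Put $J(\lambda)=J_0(s|Z(\lambda)+d(\lambda)|)$ and $X(s)=\int J\varphi$. We shall prove that
\begin{equation}\label{X}
mEX(s)^2\le Ks^{-1/8},\qquad s\ge1 .
\end{equation}
With $G_T=m^{1/2}\int f(Z+d)\varphi$, Minkowski's inequality then gives
\begin{equation}\label{GT}
\{E(G-G_T)^2\}^{1/2}\le KT^{-1/16}.
\end{equation}

Since $J_0^2(x)\le\min(1,1/x)$, we have $EJ^2\le s^{-1/2}+\Pr(|Z+d|\le s^{-1/2})$. The density of $\eps_0$ bounds this probability by $K(m/s)^{1/2}$, which proves (\ref{X}) for $s\ge m^4$.

Let $s\le m^4$. Apply the Berry--Esseen theorem to whichever of $\Re Z$ and $\Im Z$ has the larger variance. This gives $EJ^2\le K(s^{-1/2}+m^{-1/2})\le Ks^{-1/8}$. For any fixed $K_0$ we may therefore discard the frequencies outside $I=[K_0/m,\pi-K_0/m]$. In the variance of the remainder we may also discard pairs with $|\lambda-\mu|<K_0/m$.

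For the remaining frequencies put $L_1=\Re\{e^{-i\alpha}Z(\lambda)\}$ and $L_2=\Re\{e^{-i\beta}Z(\mu)\}$. By (\ref{b}) and $b(\lambda+\mu)\le b(\lambda-\mu)$, their variances and covariance satisfy
\[
v_1=\tfrac12+O(b(2\lambda)),\qquad v_2=\tfrac12+O(b(2\mu)),\qquad v_{12}=O(b(\lambda-\mu)).
\]
Choose $K_0$ so that $v_1,v_2\ge3/8$ and $|v_{12}|\le1/8$. Let $L=\sum a_t\eps_t$ be any of $L_1$, $L_2$ and $L_1+L_2$, so that $|a_t|\le2w_t$. Because $\eps_t$ has a density, $|Ee^{iu\eps_t}|\le\exp\{-c\min(u^2,1)\}$. Hence $|Ee^{isL}|\le\exp\{-c\min(s^2,m)\}$. For $s\ge\log m$, the means and covariances of $J$ are thus $O(m^{-2})$, and (\ref{X}) holds.

For $1\le s\le\log m$, expansion of the log characteristic function gives
\[
Ee^{isL}=e^{-s^2\Var(L)/2}\Bigl\{1+O\Bigl(s^3\Bigl|\sum a_t^3\Bigr|+\frac{s^4}m\Bigr)\Bigr\}=e^{-s^2\Var(L)/2}+O(e^{-cs^2}R).
\]
Here $R=m^{-1}+m^{-1/2}\sum b(j\lambda+l\mu)$, the sum being over integers with $|j|+|l|\le3$ and $j+l$ odd. By (\ref{b}), $\iint R\le K/m$. Averaging over $\alpha$,
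\[
EJ(\lambda)=e^{-s^2/4}J_0(s|d(\lambda)|)+O\bigl(e^{-cs^2}\{b(2\lambda)+R\}\bigr).
\]
As $J_0(x)=1+O(x^2)$ and $\int_I\varphi=O(1/m)$, it follows that $|\int_IEJ\,\varphi|\le Ke^{-cs^2}m^{-1/2}$.

Next, let $d_1$ and $d_2$ be defined like $L_1$ and $L_2$, with $d$ in place of $Z$. Then $\Cov\{J(\lambda),J(\mu)\}$ is the average over $\alpha$ and $\beta$ of
\[
-s^2v_{12}e^{is(d_1+d_2)}e^{-s^2(v_1+v_2)/2}+O\bigl(e^{-cs^2}\{b^2(\lambda-\mu)+R\}\bigr).
\]
Replacing $\alpha$ by $\alpha+\pi$ changes the signs of $v_{12}$ and $d_1$, and fixes $v_1$. The average of the first term is therefore $O(e^{-cs^2}|d(\lambda)|b(\lambda-\mu))$. All these bounds integrate to $O(e^{-cs^2}/m)$, which completes the proof of (\ref{X}).

\textit{Step 2: removing $d$.} In Steps 2 and 3, $T$ is fixed and $K$ may depend on it. Define
\[
F(u)=m^{1/2}\int f\Bigl(\sum_tw_tu_te^{it\lambda}\Bigr)\varphi\,d\lambda,\qquad u\in\mathbb R^n .
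\]
By Taylor's theorem, $G_T=F(\eps)+m^{1/2}\int\nabla f(Z)\cdot d\,\varphi+o(1)$. By Lindeberg replacement, the matrix $E\{\nabla f(Z(\lambda))\nabla f(Z(\mu))'\}$ differs from its value under Gaussianity by $O(\sum w_t^3)=O(m^{-1/2})$. Under Gaussianity $\nabla f(Z)$ has mean zero, since $\nabla f$ is odd. The matrix is then $O(b(\lambda-\mu))$, since $\nabla f$ is Lipschitz. The linear term therefore has second moment at most $Km\cdot m^{-1/2}\int|d|^2=o(1)$, and $G_T=F(\eps)+o_p(1)$.

\textit{Step 3: passing to Gaussian noise.} Write $\partial_t=\partial/\partial u_t$. Bessel's inequality and Parseval's identity give
\begin{equation}\label{der}
\|\nabla F\|\le K,\qquad\|\nabla^2F\|_{\rm op}\le Km^{-1/2},\qquad|\partial_t^lF|\le Km^{1/2}w_t^l\quad(1\le l\le4).
\end{equation}
For $0\le\tau\le1$, let $u$ have independent coordinates, each distributed as $\eps_t$ with probability $\tau$ and as $N(0,1)$ otherwise. In this step $Z$ is formed from $u$. We first show that the bounded variable
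\[
M=\max_t\max_{1\le l\le3}\frac{|\partial_t^lF(u)|}{m^{1/2}w_t^l}
\]
tends to zero in probability.

Each ratio is bounded by a fixed combination of terms $|\int f_{ab}(Z)\varphi e^{i(a-b)t\lambda}d\lambda|$, where $f_{ab}=\partial_z^a\partial_{\bar z}^bf$. We may centre $f_{ab}$ at its mean under the standard complex normal law. Indeed, this mean is zero if $a\ne b$, because $f$ is radial, while $\int\varphi=0$ covers the case $a=b$. Let $B$ be the centred $f_{ab}(Z)\varphi$, extended by zero to the whole circle. The sum of the fourth powers of the moduli of its Fourier coefficients is a constant multiple of
\[
\iiint B(\lambda_1)\overline{B(\lambda_2)}\,\overline{B(\lambda_3)}B(\lambda_2+\lambda_3-\lambda_1)\,d\lambda_1d\lambda_2d\lambda_3 .
\]
For almost every triple, the four values of $Z$ converge in law to independent standard complex normals, by (\ref{b}) and Lyapunov's theorem. The expectation of the integral thus tends to zero. Hence $EM^2\to0$.

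Now $(d/d\tau)Ee^{iF(u)}$ is a sum over $t$ of differences. Each compares setting the $t$th coordinate to a fresh copy $\xi$ of $\eps_t$ with setting it to a fresh normal $\xi$. Expand about zero in that coordinate. The terms up to second order cancel. The remainders are bounded by $|\xi|^3$ times
\[
|\partial_t^3F|+3|\partial_tF||\partial_t^2F|+|\partial_tF|^3,
\]
evaluated at intermediate points. By (\ref{der}), $\partial_t^lF$ at such a point differs from $\partial_t^lF(u)$ by at most $Km^{1/2}w_t^{l+1}(|\xi|+|u_t|)$. Moreover,
\[
\sum_tm^{1/2}w_t^3\le K,\qquad\sum_tmw_t^4\le K,\qquad\sum_tm^{1/2}w_t^2|\partial_tF(u)|\le K,\qquad\sum_t|\partial_tF(u)|^3\le KM .
\]
Using the sixth moments and the Cauchy inequality, we obtain
\[
\Bigl|\frac d{d\tau}Ee^{iF(u)}\Bigr|\le K\{(EM^2)^{1/2}+m^{-1/2}\}.
\]
This tends to zero boundedly in $\tau$. As the scale of $\varphi$ is arbitrary, the characteristic function of $F(\eps)$ differs by $o(1)$ from its value under Gaussianity.

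\textit{Step 4: the Gaussian case with $d=0$.} We compute the first two moments of $G$. All moments of $\log|Z(\lambda)|$ are uniformly bounded, so frequencies outside $I$ are negligible. For $\lambda,\mu\in I$, use the fact that $\log|z|-\log2$ is the average of $\log|\Re(e^{-i\alpha}z)|$ over $\alpha$. It shows that $E\log|Z(\lambda)|$ equals a constant plus $O(b(2\lambda))$, so $EG\to0$. As $\log|x|$ is even, its Hermite expansion also gives
\[
|\Cov\{\log|Z(\lambda)|,\log|Z(\mu)|\}|\le Kb^2(\lambda-\mu).
\]

For fixed $\lambda\in(0,\pi)$ and $\mu=\lambda+2x/m$, the pair $(Z(\lambda),Z(\mu))$ converges to a circular complex normal pair whose correlation has squared modulus $(1+x^2)^{-1}$. The Laguerre coefficients of the logarithm are $-1/l$, $l\ge1$, so the covariance tends to $\frac14\sum_{l\ge1}l^{-2}(1+x^2)^{-l}$. Integration by parts gives
\[
\int_{\mathbb R}\sum_{l\ge1}\frac{dx}{l^2(1+x^2)^l}=2\int_{\mathbb R}\frac{x^2}{1+x^2}\log(1+x^{-2})\,dx=4\pi(1-\log2).
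\]
By dominated convergence, $\Var G\to2\pi(1-\log2)\int\varphi^2=v$.

By (\ref{GT}), the mean and standard deviation of $F$ are within $KT^{-1/16}+o(1)$ of $0$ and $v^{1/2}$, where $K$ does not depend on $T$. For a $C^2$ function $F$ of a standard normal vector, Theorem 2.2 of \cite{chatterjee} bounds the total variation distance to the normal law with the same mean and variance by
\[
2\sqrt5\,(E\|\nabla F\|^4)^{1/4}(E\|\nabla^2F\|_{\rm op}^4)^{1/4}/\Var F .
\]
For large fixed $T$ this tends to zero, by (\ref{der}). Combine this with Steps 2 and 3, and let $T\to\infty$ in (\ref{GT}).
\end{proof}

In the last two lemmas the $e_t$ are i.i.d.\ $N(0,1)$. We use the coordinate $z=e^{-\omega/m}$, and now put
\[
Z(\omega)=m^{-1/2}P(e^{-\omega/m}).
\]
Note that $E|Z(\omega)|^2\le K$ for $\Re\omega\ge1/4$. Given $0<\kappa\le1/20$, call the annulus $1\le\Re\omega\le1+3\kappa$ the \emph{layer}. We cut it into $O(m/\kappa)$ boxes. The two \emph{real} boxes are $|\Im\omega|\le\kappa$ and $|\Im\omega-\pi m|\le\kappa$. In each of the other, \emph{ordinary}, boxes, $\Im\omega$ ranges over an interval of length between $\kappa$ and $2\kappa$. With $dA$ denoting area in the $\omega$-plane, put
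\[
U_B=\int_B\frac{dA(\omega)}{|Z(\omega)|},\qquad Y_B=\sum_{\omega\in B:\,Z(\omega)=0}\frac1{|Z'(\omega)|}.
\]

\begin{lemma}\label{l3}
There are $K$ and $m_0$, depending only on $\kappa$, such that $EU_B^2+EY_B^2\le K$ for all $m_0\le m\le n$ and every ordinary box $B$.
\end{lemma}

\begin{proof}
For $\omega,\omega'\in B$, let $Z[\omega,\omega']$ be the divided difference, equal to $Z'(\omega)$ if $\omega'=\omega$. We claim that, for large $m$, the covariance matrix of $(Z(\omega),Z[\omega,\omega'])\in\mathbb R^4$ has eigenvalues bounded away from zero.

By conjugation and the symmetry $e_t\mapsto(-1)^te_t$, we may assume that $\kappa\le\Im\omega,\Im\omega'\le\pi m/2+1$. For complex $\alpha,\beta$ with $|\alpha|^2+|\beta|^2=1$, the variance of $\Re\{\alpha Z(\omega)+\beta Z[\omega,\omega']\}$ is at least
\[
\frac1m\sum_{t<m}\{\Re q(t/m)\}^2,\qquad q(s)=e^{-\omega s}\Bigl(\alpha+\beta\frac{e^{-(\omega'-\omega)s}-1}{\omega'-\omega}\Bigr).
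\]
Suppose this tends to zero along a sequence with $m\to\infty$. We may assume that $\alpha$, $\beta$, $\Re\omega$ and $\omega'-\omega$ converge, and that $\Im\omega$ converges in $[\kappa,\infty]$. If $\Im\omega\to\infty$, summation by parts gives $m^{-1}\sum_{t<m} q^2(t/m)\to0$, and the limit is $\frac12\lim\int_0^1|q|^2>0$. Otherwise the limit is $\int_0^1(\Re q)^2$, where $q$ is a nonzero exponential polynomial with exponents in the open lower half-plane. The exponents of $\bar q$ lie in the upper half-plane, so this limit is also positive. This proves the claim.

It follows that $Z(\omega)$ has a bounded planar density, and that $E\{|Z(\omega')|^{-1}\mid Z(\omega)\}\le K/|\omega-\omega'|$. Hence $EU_B^2\le K\iint_{B\times B}|\omega-\omega'|^{-1}\le K$.

Let $N_B$ be the number of zeros in $B$. The diameter of $B$ is less than $1/4$. For any zero $\omega\in B$, Jensen's formula applied to $Z(\cdot)/(\cdot-\omega)$ therefore gives
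\[
N_B\le N(\omega):=2+\log_2\Bigl\{\max_{|\omega'-\omega|=1/2}|Z(\omega')|\big/|Z'(\omega)|\Bigr\}.
\]
We now use the weighted Kac--Rice formula \cite[Chapter 6]{AW}: the expected sum of a nonnegative weight over the zeros in $B$ is the integral of $p_{Z(\omega)}(0)$ times the conditional mean, given $Z(\omega)=0$, of the weight multiplied by the Jacobian. Here the Jacobian is $|Z'|^2$. With the Cauchy inequality,
\[
EY_B^2\le E\sum_{\omega\in B:\,Z(\omega)=0}\frac{N(\omega)}{|Z'(\omega)|^2}=\int_Bp_{Z(\omega)}(0)\,E\{N(\omega)\mid Z(\omega)=0\}\,dA(\omega).
\]
The conditioning leaves $Z$ centred and reduces its variances, so by subharmonicity the maximum has bounded conditional mean. By the claim, $Z'(\omega)$ has a bounded conditional density. Thus the integrand is bounded.
\end{proof}

The final lemma constructs a perturbation $V$ of the noise polynomial. It keeps the zeros lying deeper than the layer in place, and its squared norm is of order $m$ rather than $n$. We write $\partial_t=\partial/\partial e_t$.

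\begin{lemma}\label{l4}
There are absolute constants $K$ and $m_0$ with the following property. For $m_0\le m\le n$, there exist a variable $\vartheta\in[0,1]$ and real power series $H=\sum H_jz^j$ and $V=PH$, all functions of $\mathbf e$, such that $H_0=1$ and:
\begin{enumerate}
\item[(a)] $\Pr(\vartheta=1)\ge3/4$;
\item[(b)] the coefficients of $\vartheta V$ are absolutely continuous on almost every line parallel to a coordinate axis, and $E\|\vartheta V\|^2+\sum_tE\|\partial_t(\vartheta V)\|^2\le Km$;
\item[(c)] $E\bigl(\vartheta^2\sum_je^{-4j/m}H_j^2\bigr)\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Construction, and proof of} (a). Let $Z_*$ be the minimum of $|Z|$ over the two real boxes. Let $\Xi$ be the average of $\log|Z|$ over the layer with respect to $dA$, and let $S=(m^{-1}\sum_te^{-t/m}e_t^2)^{1/2}$. Put
\[
\vartheta=\min\{1,\ (Z_*/c_0-1)_+,\ (K_0-S)_+,\ (K_0+\Xi)_+\}.
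\]
The variables $Z(1)$ and $Z(1+i\pi m)$ are real normal, with variance at least $0.4$. The supremum of $|Z'|$ within distance $1/4$ of either point has bounded mean. We can thus fix $c_0$, and then $\kappa$, so that $\Pr(Z_*<2c_0)\le1/8$. Since $ES$ and $E|\Xi|$ are bounded, (a) holds for large $K_0$.

On $\{\vartheta>0\}$ the real boxes have $Y_B=0$ and $U_B\le K$. With $W_B=U_B+Y_B$, Lemma~\ref{l3} therefore gives
\begin{equation}\label{WB}
E\{W_B^2\mathbf 1(\vartheta>0)\}\le K\qquad\text{for every box }B .
\end{equation}

Let $\chi$ be a smooth radial function with values in $[0,1]$ and $|\nabla\chi|\le Km$, which equals one on $|z|\le e^{-(1+\kappa)/m}$ and zero on $|z|\ge r$. Define
\[
f_a(z)=1-\chi(a)+\chi(a)\frac{1-z/a}{1-\bar az}=1-\frac{\chi(a)(1-|a|^2)z}{a(1-\bar az)},\qquad V(z)=e_0\prod_{a}f_a(z),
\]
where $a$ runs over the zeros of $P$ in $|a|<r$, with multiplicity. Then $V$ is analytic on the closed unit disc and has real coefficients. The quotient $H=V/P$ is analytic in $|z|<e^{-(1+\kappa)/m}$, and $H(0)=1$.

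For $|z|\le1$ we have $|f_a(z)|\le1/|a|$. So $|V|$ is at most $M_*=|e_0|\prod_a|a|^{-1}$, and the same is true if one factor $f_a$ is omitted. Let $M(\rho)$ be the geometric mean of $|P|$ on $|z|=\rho$, and let $\nu$ be the number of zeros in $|z|<r$. Jensen's formula gives
\[
M_*=M(r)e^{\nu/m},\qquad e^{\nu/(2m)}\le M(r^{1/2})/M(r).
\]
Also $M(r^{1/2})\le m^{1/2}S$, and $M(r)\ge m^{1/2}e^{\Xi}$ because $M$ is nondecreasing. Hence
\begin{equation}\label{Mstar}
M_*\le M(r^{1/2})^2/M(r)\le Km^{1/2}\qquad\text{on }\{\vartheta>0\}.
\end{equation}

\textit{Proof of} (c). By (\ref{Mstar}), $|H|\le K/|Z|$ in the layer when $\vartheta>0$. At a point with $\Re\omega=1+2\kappa$, apply the mean value inequality on the $\omega$-disc of radius $\kappa$. It bounds $|H|$ by $K$ times the sum of $U_B$ over at most four boxes. So $E(\vartheta^2|H|^2)\le K$ on that circle, by (\ref{WB}). Parseval's identity gives (c), since $1+2\kappa\le2$.

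\textit{Proof of} (b). Suppose that $\vartheta>0$, $e_0\ne0$ and the zeros of $P$ are simple. Let $|z|=1$. Take $\rho=e^{-u/m}$ with $1+\kappa<u<1+2\kappa$ and no zero of modulus $\rho$. Then
\[
V(z)=\frac{P_\rho(z)}{\prod_{|a|<\rho}(1-\bar az)}\prod_{\rho<|a|<r}f_a(z),\qquad P_\rho(z)=e_0\prod_{|a|<\rho}(1-z/a).
\]

We treat the zeros in $|a|<\rho$ together. In the identity
\[
\xi^t/P(\xi)=\partial_t\log P_\rho(\xi)+\partial_t\log(P/P_\rho)(\xi),
\]
the first term is analytic in $|\xi|\ge\rho$, including infinity. The second is analytic in $|\xi|\le\rho$ and vanishes at zero. Therefore
\[
\partial_t\log P_\rho(z)=D_t(z):=\frac1{2\pi}\int_{-\pi}^\pi\frac{\xi^t\,d\lambda}{P(\xi)(1-\xi/z)},\qquad\xi=\rho e^{i\lambda}.
\]
On $|z|=1$, the product $\prod_{|a|<\rho}(1-\bar az)$ is the conjugate of $\prod_{|a|<\rho}(1-a/z)$. Its logarithmic derivative in $e_t$ is thus the conjugate of $D_t(z)-D_t(\infty)$.

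The other zeros lie in the layer. For such a zero $a=e^{-\omega/m}$,
\[
\partial_ta=-\frac{a^t}{P'(a)},\qquad|P'(a)|\ge m^{3/2}|Z'(\omega)|,\qquad\Bigl|\frac{\partial f_a(z)}{\partial a}\Bigr|+\Bigl|\frac{\partial f_a(z)}{\partial\bar a}\Bigr|\le\frac K{|z-a|}.
\]

Differentiate $V(z)$ by the product rule, average the result over $u\in(1+\kappa,1+2\kappa)$, and use (\ref{Mstar}). We obtain
\[
\partial_tV(z)=\int\xi^t\,d\sigma_1(\xi)+\overline{\int\xi^t\,d\sigma_2(\xi)},\qquad|\sigma_i|(B)\le\frac{KW_B}{m\dist(z,B)}.
\]
Here $\sigma_1$ and $\sigma_2$ are complex measures on the layer that depend on $z$ but not on $t$, and distance is measured in the $z$-plane.

For any polynomial $q$, the mean value inequality on discs of radius $c/m$ gives $\sum_B\sup_B|q|^2\le Km\|q\|^2$. By duality, $\sum_t|\int\xi^td\sigma_i|^2\le Km\sum_B|\sigma_i|(B)^2$. The integral of $\dist(z,B)^{-2}$ over $|z|=1$ is at most $Km$. Hence
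\begin{equation}\label{dV}
\sum_t\|\partial_tV\|^2\le K\sum_BW_B^2 .
\end{equation}

The functions $Z_*$ and $S$ are Lipschitz in $\mathbf e$ with bounded constants, and $\|\nabla\Xi\|\le Km^{-1}\sum_BU_B$. As $\nabla\vartheta=0$ almost everywhere on $\{\vartheta=0\}$, (\ref{WB}) gives $E\|\nabla\vartheta\|^2\le K$. Together with (\ref{WB}), (\ref{Mstar}) and (\ref{dV}), this proves the inequality in (b).

It remains to check absolute continuity. By continuity of the zeros, $V$ is continuous on $\{e_0\ne0\}$. Near a point with $e_0=0\ne e_1$, the zero $a$ close to the origin is a smooth function of $\mathbf e$, and so is
\[
e_0f_a(z)=-(e_1+e_2a+\cdots)(a-z)/(1-\bar az).
\]
Thus $V$, like $\Xi$, is continuous wherever $(e_0,e_1)\ne0$. Both are continuously differentiable off the algebraic hypersurface where the discriminant of $P$ vanishes. On almost every line parallel to an axis, $\vartheta V$ is therefore continuous, and locally Lipschitz except at finitely many points. Its derivative is locally integrable on almost every such line, by the inequality just proved. Hence it is absolutely continuous there.
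\end{proof}

\end{document}
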